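# Bounded Lifetime Regret in Open Multi-agent Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the open multi-agent multi-armed bandit of Xu and Klabjan (2026), agents join as a Poisson process and are judged by their group regret, which diverges with time. We ask how much a single agent must lose if it stays forever. The answer is finite, uniformly over all instances. With $K$ arms, $M_0$ initial agents, arrival rate $\lambda$ and no departures, the minimax lifetime regret is

$$\Theta\Big(\sqrt{K/\lambda}+1+\big(\log^*K-\log^*\tfrac{M_0+\lambda}{K}\big)_+\Big),$$

with universal constants. One algorithm achieves this for all agents at once, without knowing $\lambda$. More generally, we determine the minimax individual regret, up to universal constants, for every nondecreasing population and every horizon. It stays bounded exactly when the population grows at least linearly, so Poisson arrivals lie on the boundary. With departures, its order at horizon $T$ is $\sqrt K$, $\sqrt K\,T^{1/4}$ or $\sqrt{KT}$, according to the sign of the net arrival rate. The main tool is an algorithm whose normalized regret, summed over all accuracy levels, is of the same order as the worst case at one level.

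## 1 INTRODUCTION

In a stochastic multi-armed bandit (MAB), a learner repeatedly pulls one of $K$ arms and competes with the arm of highest mean. Its worst-case regret after $n$ pulls is of order $\sqrt{Kn}$ (Auer et al., 2002; Audibert and Bubeck, 2009). In the multi-agent version (MA-MAB), several learners pool their observations. With a fixed team, pooling divides the cost of learning, but the minimax cost per agent still grows like $\sqrt T$.

Xu and Klabjan (2026) opened this system to Poisson arrivals and departures and bounded the regret summed over all agents. An agent deciding whether to join needs a different guarantee. It cares about its own loss, and it knows neither the gaps between the arms nor how long it will stay.

A heuristic calculation shows why Poisson arrivals make this problem delicate. By round $t$ the system has about $\lambda t^2/2$ samples, so the worst-case loss of one pull is of order $\sqrt{K/\lambda}/t$. These losses form a divergent harmonic series. However, the hardest instance changes with $t$, whereas an agent faces one instance throughout. Two arms with gap $\Delta$ are separated after about $1/(\Delta\sqrt\lambda)$ rounds, at a cost of $1/\sqrt\lambda$ whatever $\Delta$ is. With $K$ arms, the gaps can occupy $K-1$ different scales, and the costs of these scales might add up.

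This leads to our question: *Can an open system guarantee every agent bounded regret over an infinite lifetime, uniformly over instances, and what is the best such guarantee?*

### 1.1 Main Contributions

We answer both parts. Write $\ell(x)=1+(\log^*K-\log^*(x/K))_+$. Under Poisson arrivals the minimax lifetime regret is $\Theta(\sqrt{K/\lambda}+\ell(M_0+\lambda))$. For any deterministic nondecreasing population $(M_t)$ and any $T\le\infty$, the minimax individual regret is $\Theta(F_T)$, where

$$F_T=\sup_{t\le T}\ \min\Big\{t,\ \sqrt{Kt/M_t}+\ell(M_t)\Big\}.\tag{1}$$

Thus the worst time scale determines the answer, and the other scales together add only a constant factor.

On the algorithmic side, we repeatedly challenge an incumbent arm through a screening step, a short tournament and a final comparison. Exploration is spread at random over the active agents.

On the analytical side, the main step is Theorem 1. If $\rho_k$ bounds the regret of one pull after about $K4^k$ samples, a minimax guarantee says that $\sup_k2^k\rho_k=O(1)$. We prove $\sum_k2^k\rho_k=O(1)$ on every instance, with a constant independent of $K$.

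## 2 PROBLEM FORMULATION

**Arms.** There are $K\ge2$ arms. Each pull of arm $i$ gives an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_i$. The gap of arm $i$ is $\Delta_i=\max_j\mu_j-\mu_i$. In the proofs of upper bounds we number the arms so that $0=\Delta_1\le\dots\le\Delta_K$. The algorithm does not know this order.

**Agents.** The active set in round $t$ is $\mathcal M_t$, of size $M_t$. It contains $M_0\ge1$ initial agents who never leave, and agents are numbered in order of arrival. In each round every active agent $m$ pulls an arm $a^m_t$. Observations are shared after the round, newcomers fetch the history, and the agents have common randomness. The process $(\mathcal M_t)$ is exogenous: it is independent of the reward draws and of this randomness.

In the *Poisson model*, $M_t=M_0+Q_t$, where $Q_0=0$ and

$$Q_t=(Q_{t-1}+M^A_t-M^D_t)_+.$$

The variables $M_t^A\sim\mathrm{Pois}(\lambda_A)$ and $M_t^D\sim\mathrm{Pois}(\lambda_D)$ are independent. We write $\lambda=\lambda_A-\lambda_D$ and $\sigma^2=\lambda_A+\lambda_D$. This is the honest-agent model of Xu and Klabjan (2026), with departures restricted to agents who arrived later.

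**Objective.** For $T\le\infty$, the regret of agent $m$ and the minimax individual regret are

$$R^m_T=E\sum_{t\le T:\,m\in\mathcal M_t}\Delta_{a^m_t},\qquad V_T=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \sup_m R^m_T .$$

The infimum allows knowledge of $T$ and of the law of the population. We call $R^m_\infty$ the *lifetime regret*.

**Notation.** Let $b_0=1$ and $b_{r+1}=2^{b_r}$. Put $\log^*x=\min\{r\ge0:b_r\ge x\}$ and $L=\log^*K$. Let $\bar S_t=E\sum_{u\le t}M_u$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 METHODOLOGY

Each observed reward $X$ is first replaced by a Bernoulli$(X)$ draw, as in Agrawal and Goyal (2012). We may therefore assume that rewards are Bernoulli.

The algorithm runs in epochs $k=k_0,k_0+1,\dots$, and epoch $k$ has an incumbent arm $J_k$. By default $k_0=0$ and $J_0$ is arbitrary. An epoch is a sequence of batches, each with a fixed number of slots. Slots not needed for the prescribed pulls are filled with $J_k$, and their rewards are ignored. Every step uses fresh samples.

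**Comparison.** An $(n,z)$-comparison of arm $i$ pulls $i$ and $J_k$ each $n$ times. Arm $i$ *fails* if the sample mean of $J_k$ exceeds that of $i$ by more than $z/\sqrt n$. Otherwise it *passes*.

**Screening.** Begin with all $K$ arms, including $J_k$. For $j=0,\dots,k$, give each remaining arm its own comparison with

$$n=4^j,\qquad z=\sqrt{6+\min\{j,k-j\}},$$

and remove the arms that fail. Stage $j$ is a batch of $2K4^j3^{k-j}$ slots. Let $A_0$ be the set of survivors.

**Tournament.** Let $K_r=\lceil K/b_r^{10}\rceil$ and $d=\min\{r:b_r^{10}\ge K\}$, so that $1\le d\le L$ and $K_d=1$. For $r=0,\dots,d-1$, pull each arm of $A_r$ exactly $4^kb_r^5$ times. Let $A_{r+1}$ consist of the $\min\{K_{r+1},|A_r|\}$ arms with the largest sample means, with ties broken uniformly at random. Stage $r$ is a batch of $4^kK_rb_r^9$ slots. If $A_d$ is nonempty, call its element $W$.

**Update.** In a batch of $2K4^k$ slots, give $W$ a $(4^k\lceil\sqrt K\rceil,3)$-comparison. Set $J_{k+1}=W$ if $W$ exists and passes, and $J_{k+1}=J_k$ otherwise.

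**Arm selection.** The slots of each batch are shuffled uniformly. In each round the active agents, in order, take the next unused slots. If the slots run out, the remaining agents pull $J_k$. The next batch starts in the round after the last slot is taken.

**Burn-in.** This step is used only when there are no departures and $h:=\log^*(M_1/K)\ge\max\{6,L/2\}$. In that case set $k_0=\lceil\log_2L\rceil$ and $r_0=\min\{h-2,d-1\}$. Run tournament stages $r_0,\dots,d-1$ with $k=k_0$ and $A_{r_0}=[K]$, one stage per round and without padding. Lemma 5 shows that there are enough agents, and spare agents pull arbitrary arms. The winner is $J_{k_0}$.

**Remark.** Batch sizes do not depend on rewards. Hence the epoch $k(t)$ containing round $t$ is determined by the population process alone.

## 4 REGRET UPPER BOUNDS

All upper bounds rest on the following theorem. Proofs are in Appendix C.

**Theorem 1.** *Fix an instance and condition on the population process. There are numbers $\rho_k\ge0$ with*

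$$\sum_{k\ge k_0}2^k\rho_k\le C$$

*such that, in every round of epoch $k$, the arm pulled by each active agent has expected gap at most $\rho_k$.*

### 4.1 Without Departures

**Theorem 2.** *(a) In the Poisson model with $\lambda_D=0$ and $\lambda>0$, the algorithm satisfies, for every instance and every agent $m$,*

$$R^m_\infty\le C\big(\sqrt{K/\lambda}+\ell(M_0+\lambda)\big).$$

*(b) For every deterministic nondecreasing population and every $T\le\infty$, we have $V_T\le CF_T$.*

**Remark (Comparison with existing bounds).** Even if simultaneous pulls could be treated as sequential, applying the $\sqrt{Kn}$ guarantee on dyadic time intervals would give $\sqrt{K/\lambda}\,\log T$. Summing gap-dependent bounds such as those of Auer and Ortner (2010) arm by arm gives a finite total, but one that is linear in $K$. Theorem 2 removes the dependence on $T$ while keeping the factor $\sqrt K$.

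**Remark (Pooled UCB has no such guarantee).** Suppose all agents use the index of Xu and Klabjan (2026), namely the pooled mean plus $\sqrt{2\log t/N_i}$, where $N_i$ is the pooled count. Take $M_t=t$ and two arms with deterministic rewards and gap $\Delta=\sqrt{\log T}/T$. If $3\le t\le T$ and $N_2\le N_1/4$, the bonuses differ by at least $\sqrt{2\log t/N_1}>\Delta$, so arm 2 is chosen. Allowing for a logarithmic burn-in, we get $N_1\le4N_2+O(T)$ at time $T$. Arm 2 is therefore played in $\Omega(T)$ rounds, and an initial agent loses $\Omega(\sqrt{\log T})$.

The individual guarantee is compatible with logarithmic group regret.

**Theorem 3.** *In the setting of Theorem 2(a), for each fixed instance, as $T\to\infty$,*

$$\sum_mR^m_T\le C\sum_{i:\Delta_i>0}\frac{\log(e/\Delta_i)}{\Delta_i}\,\log T+O(1).$$

**Remark.** This is smaller than the $\log^2T$ upper bound of Xu and Klabjan (2026). It also shows that the $\log^2T$ lower bound in their Theorem 9 cannot hold as stated. We use their model but none of their theorems.

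### 4.2 With Departures

**Theorem 4.** *Consider the Poisson model with $\lambda_A,\lambda_D>0$. If $\lambda>0$, every agent satisfies*

$$R^m_\infty\le C\big(\sqrt{K/\lambda}+\log^*K+\sigma^2/\lambda^2\big).$$

*If $\lambda=0$, then $R_T^m=O(\sqrt K\,T^{1/4})$. If $\lambda<0$, then $R^m_T=O(\sqrt{KT})$. The implied constants depend only on the rates.*

## 5 REGRET LOWER BOUNDS

The lower bounds apply to all algorithms, including those that know the population process in advance. No consistency assumption is needed.

### 5.1 Without Departures

**Theorem 5.** *(a) In the Poisson model with $\lambda_D=0$ and $\lambda>0$,*

$$V_\infty\ge c\big(\sqrt{K/\lambda}+\ell(M_0+\lambda)\big).$$

*Moreover, for every algorithm and every agent $m$, some instance has $R^m_\infty\ge c\sqrt{K/\lambda}$.*

*(b) For every deterministic nondecreasing population and every $T\le\infty$, we have $V_T\ge cF_T$. Consequently, $V_\infty<\infty$ if and only if $\inf_tM_t/t>0$.*

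**Remark.** Neither arriving late nor joining a large initial population reduces the term $\sqrt{K/\lambda}$. The term $\ell$ is the cost of having few rounds in which to adapt. For example, $M_0=\lambda=K$ gives $V_\infty=\Theta(\log^*K)$.

### 5.2 With Departures

**Theorem 6.** *Fix $M_0$ and $\lambda_A,\lambda_D>0$. Uniformly over $T\ge K\ge2$, the value $V_T$ is $\Omega(\sqrt K)$ if $\lambda>0$, $\Omega(\sqrt K\,T^{1/4})$ if $\lambda=0$, and $\Omega(\sqrt{KT})$ if $\lambda<0$. When $\lambda>0$ we also have $V_\infty\ge c\sqrt{K/\lambda}$.*

## References

A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

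P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.

Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.

I. Barnea, T. Lancewicki, and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv preprint, 2024.

S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.

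J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.

M. V. Kozlov. On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory of Probability and Its Applications*, 21(4), 1976.

J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024.

Y. Mansour, A. Slivkins, and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *EC*, 2015.

*Minimax optimal regret for bandits with multiple optimal arms.* arXiv:2612.40129.

A. Mitra, A. Adibi, G. J. Pappas, and H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. *NeurIPS*, 2022.

T. Nakamura, N. Hayashi, and M. Inuiguchi. Cooperative learning for adversarial multi-armed bandit on open multi-agent systems. *IEEE Control Systems Letters*, 7, 2023.

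X. Wang, L. Yang, Y.-Z. J. Chen, X. Liu, M. Hajiesmaili, D. Towsley, and J. C. S. Lui. Achieving near-optimal individual regret & low communications in multi-agent bandits. *ICLR*, 2023.

M. Xu. Bandit learning in general open multi-agent systems. arXiv:2605.06202, 2026.

M. Xu and D. Klabjan. Open multi-agent multi-armed bandit with applications in permissionless blockchain. *AISTATS*, 2026.

Y. Zhao, C. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. *ICML*, 2023.

# Appendix

## A CONCLUSION AND FUTURE WORK

A steady stream of arrivals bounds every agent's lifetime regret uniformly over instances, and no sublinear growth does so. The table summarizes the matching bounds. Constants are universal in the first two rows. In the other rows they depend on $M_0$ and the rates, and $T\ge K$.

| Population | Minimax individual regret | Theorems |
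|---|---|---|
| Poisson arrivals, $T=\infty$ | $\sqrt{K/\lambda}+\ell(M_0+\lambda)$ | 2, 5 |
| Any nondecreasing sequence | $F_T$ | 2, 5 |
| $\lambda_A>\lambda_D>0$ | $\sqrt K$ | 4, 6 |
| $\lambda_A=\lambda_D>0$ | $\sqrt K\,T^{1/4}$ | 4, 6 |
| $\lambda_D>\lambda_A>0$ | $\sqrt{KT}$ | 4, 6 |

We have not optimized constants, and we treat honest agents only. In closed systems, a malicious fraction $\alpha$ forces per-agent regret of order $\alpha\sqrt T$ (Mitra et al., 2022). It remains open how fast malicious agents may arrive while lifetime regret stays bounded.

## B RELATED WORK

**Open systems.** Nakamura et al. (2023) consider adversarial rewards. Xu and Klabjan (2026) introduce the stochastic Poisson model. Xu (2026) allows heterogeneous rewards and defines a normalized regret that averages over the active agents in each round. Under linear growth, a fixed gap and further assumptions, that paper bounds it by $O(\log T)$. For homogeneous rewards, the proof of Theorem 2 bounds the same quantity independently of $T$ and of the gaps.

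**Individual and bounded regret.** Individual regret in closed systems is studied by Bar-On and Mansour (2019), Wang et al. (2023) and Barnea et al. (2024), whose bounds grow with the horizon. Bounded regret is known given side information on the means (Bubeck et al., 2013), and for a free rider who observes another learner (Jung et al., 2020). Those bounds depend on the gaps.

**Pure exploration and per-round guarantees.** Our tournament descends from median elimination (Even-Dar et al., 2006). Its tower schedule, and the role of $\log^*K$ rounds in upper and lower bounds, are due to Agarwal et al. (2017). The benefit of having many good arms is quantified by Katz-Samuels and Jamieson (2020) and Zhao et al. (2023), and for exactly optimal arms in arXiv:2612.40129. Liu et al. (2024) give high-probability per-round guarantees with logarithmic factors. Our screening thresholds follow the idea of MOSS and improved UCB (Audibert and Bubeck, 2009; Auer and Ortner, 2010). Placing exploration at random among exploitation slots is a device used by Mansour et al. (2015).

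To our knowledge, the summability in Theorem 1 and the characterization (1) are new.

## C PROOF OF THEORETICAL RESULTS

### C.1 Proof intuition and novelty

An instance can remain difficult for many further epochs only if it has many nearly optimal arms. In that case one of them is likely to reach a late stage of the tournament, where sampling is more accurate. With $g$ good arms, the accuracy improves by a factor of order at least $\log^2g$.

The tournament also respects the order of the means, so the arm of rank $i$ wins with probability at most $1/i$. Together these facts charge arm $i$ about $1/(i\log^2i)$ over all epochs, and this series converges. The incumbent makes a constant success probability per epoch sufficient. This avoids the union bound over time that would cost a logarithm.

### C.2 Lemmas

Call arm $i$ *poor* in epoch $k$ if $\Delta_i>2\Delta_{J_k}$. Define $\pi_z(y)=\exp(-(y/2-z)_+^2)$.

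**Lemma 1.** *Condition on $J_k$. In an $(n,z)$-comparison, an arm with $\mu_i\ge\mu_{J_k}$ fails with probability at most $e^{-z^2}$, and a poor arm passes with probability at most $\pi_z(\sqrt n\,\Delta_i)$. Moreover, for $z\ge1$ and $a\ge0$,*

$$\sum_{j\in\mathbb Z}2^ja\,\pi_z(2^ja)^{1/4}\le Cz.\tag{2}$$

*Proof.* By Hoeffding's inequality, the difference of the sample means deviates from its expectation by $y$ in a given direction with probability at most $e^{-ny^2}$. A poor arm has $\mu_{J_k}-\mu_i>\Delta_i/2$. This gives both probability bounds.

In (2), the terms with $2^ja\le4z$ sum to at most $8z$. Every other term is at most $ye^{-y^2/64}$ with $y=2^ja>4$, and these terms have a bounded sum. ∎

**Lemma 2.** *Condition on $J_k$. For $0\le r\le d$ and $i,g\in[K]$,*

$$P(i\in A_r)\le K_r/i,\qquad P\big(|A_r|=K_r,\ A_r\cap[g]=\emptyset\big)\le e^{-gK_r/K}.$$

*Proof.* Call a random set $A$ *sorted* if

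$$P(A=U\cup\{i\})\ge P(A=U\cup\{j\})$$

whenever $i<j$ and $i,j\notin U$. The arms survive screening independently. Since binomial distributions are stochastically ordered, their survival probabilities are nonincreasing in the index. Hence $A_0$ is sorted.

Suppose $A_r$ is sorted. Give each arm a score equal to its number of successes plus an independent uniform variable on $[0,1)$, which implements the tie-breaking. Given $A_r$, the event $A_{r+1}=U\cup\{i\}$ is increasing in the score of $i$ and decreasing in the score of $j$. For each $U'\supseteq U$ containing neither $i$ nor $j$, there are two contributions to compare.

- Given $A_r=U'\cup\{i,j\}$, selecting $U\cup\{i\}$ is at least as likely as selecting $U\cup\{j\}$. This follows by exchanging the two score distributions.
- Selecting $U\cup\{i\}$ from $U'\cup\{i\}$ is at least as likely as selecting $U\cup\{j\}$ from $U'\cup\{j\}$. The first of these two values of $A_r$ is also at least as likely as the second.

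Summing over $U'$ shows that $A_{r+1}$ is sorted.

It follows that $P(i\in A_r)$ is nonincreasing in $i$. These probabilities sum to at most $K_r$, which proves the first claim.

For the second, let $n=K_r$. We may assume $n\le K-g$. Let $p_l$ be the average of $P(A_r=U)$ over the $n$-sets $U$ with $|U\cap[g]|=l$. For $l<\min\{n,g\}$, take a uniform such set and replace a uniform element of $U\setminus[g]$ by a uniform element of $[g]\setminus U$. The result is uniform at level $l+1$, so sortedness gives $p_l\le p_{l+1}$. Therefore $p_0\binom Kn\le1$, and the probability in question is at most $\binom{K-g}n/\binom Kn\le e^{-gn/K}$. ∎

**Lemma 3.** *Run the tournament from stage $r\le d$ with any nonempty set $A_r\subseteq[K]$. For $v\ge6$, with probability at least $1-e^{-v^2/4}$,*

$$\Delta_W\le\min_{i\in A_r}\Delta_i+2v\,2^{-k}/b_r^2.$$

*Proof.* At stage $s$, let $\mu$ be the best mean in $A_s$ and put $\eta=v2^{-k}/b_s^2$. A sample mean deviates by $\eta/2$ in a given direction with probability at most $p=e^{-v^2b_s/2}$.

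The best mean can drop below $\mu-\eta$ in only two ways. Either the best arm has sample mean at most $\mu-\eta/2$, or at least $K_{s+1}$ arms with means below $\mu-\eta$ have sample means above $\mu-\eta/2$. By Markov's inequality, the total probability is at most

$$(1+K/K_{s+1})\,p\le(1+2^{10b_s})\,p\le e^{(8-v^2/2)b_s}\le e^{-v^2/4}e^{-b_s}.$$

Now sum over $s\ge r$, using $\sum_se^{-b_s}<1$ and $\sum_{s\ge r}b_s^{-2}\le2b_r^{-2}$. ∎

The next lemma is deterministic. Put $g_0=1$ and $g_r=\min\{K,5b_r^{10}\}$ for $1\le r\le d$, so that $g_d=K$. Define

$$x_k=\min_{0\le r\le d}\big\{\Delta_{g_r}+12\cdot2^{-k}/b_r^2\big\}.$$

For $j\ge1$, let $I_j=\{i:2^{-j}<\Delta_i\le2^{1-j}\}$ and $q_j=\min\{1,\sum_{i\in I_j}1/i\}$.

**Lemma 4.** *The numbers $f_k=\sum_{j:\,2^{-j}<x_k}2^{1-j}q_j$ satisfy $\sum_{k\ge0}2^kf_k\le C$.*

*Proof.* For nonempty $I_j$, let $r(j)$ be the largest $r$ with $\Delta_{g_r}\le2^{-j-1}$. It exists because $\Delta_{g_0}=0$, and $r(j)<d$ because $\Delta_K>2^{-j}$.

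If $x_k>2^{-j}$, the definition of $x_k$ gives $2^k<24\cdot2^j/b_{r(j)}^2$. Summing a geometric series in $k$, we obtain

$$\sum_k2^kf_k\le96\sum_{j:\,I_j\ne\emptyset}q_j/b_{r(j)}^2.$$

If $r(j)=r$, then $2^{1-j}<4\Delta_{g_{r+1}}$. All but at most two such $j$ satisfy $2^{1-j}<\Delta_{g_{r+1}}$, and for these $I_j\subseteq\{2,\dots,g_{r+1}\}$. The sets $I_j$ are disjoint, so

$$\sum_{j:\,r(j)=r}q_j\le2+\log g_{r+1}\le11b_r.$$

The claim follows from $\sum_r1/b_r<2$. ∎

We next relate epochs to rounds. Let $\tilde M_t$ be the $\lceil t/2\rceil$-th smallest of $M_1,\dots,M_t$.

**Lemma 5.** *(a) With rounds numbered from the start of epoch $k_0$,*

$$t\,2^{-k(t)}\le C(1+L2^{-k_0})+9\min\Big\{t,\sqrt{Kt/\tilde M_t}\Big\}.$$

*(b) Suppose there are no departures. If the burn-in is used, each of its stages fits in one round, and it lasts at most $\ell(M_1)+1$ rounds. Whether or not it is used, $1+L2^{-k_0}\le C\ell(M_1)$.*

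*Proof.* (a) For $r<d$ we have $K_r\le2K/b_r^{10}$. In epoch $k$, screening, tournament and update therefore use at most $8K4^k$, $4K4^k$ and $2K4^k$ slots. Epochs $k_0,\dots,k$ together contain at most $19K4^k$ slots and at most $D_k=(k-k_0+1)(k+L+2)$ batches.

Let $k=k(t)$. A round $u$ that does not finish a batch uses $M_u$ slots. At least $t/2$ of the first $t$ rounds have $M_u\ge\tilde M_t$. Hence

$$t/2\le D_k+19K4^k/\tilde M_t.$$

So either $t\le4D_k$ or $t2^{-k}\le\sqrt{76Kt/\tilde M_t}$. It remains to use $D_k2^{-k}\le C(1+L2^{-k_0})$ and $t2^{-k}\le t$.

(b) Suppose the burn-in is used, and put $b=b_{h-2}\ge2^{16}$. Then $M_1>K2^b$ and $2^{k_0}<2L\le4h\le b$. The first stage needs at most $Kb^7\le M_1$ pulls. A later stage $r$ needs at most $2K4^{k_0}/b_r^5\le M_1$ pulls. There are $d-r_0\le\max\{1,L-h+2\}\le\ell(M_1)+1$ stages, and $L2^{-k_0}\le1$.

If the burn-in is not used, then $h<\max\{6,L/2\}$, which gives $L\le5\ell(M_1)$. ∎

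The last two lemmas give lower bounds. Let $N_i(t)$ count the pulls of arm $i$ by all agents through round $t$. Lemma 6 is the argument of Auer et al. (2002), applied to one agent.

**Lemma 6.** *For every algorithm, agent $m$ and round $t$, some Bernoulli instance satisfies*

$$R^m_t\ge\frac18\min\Big\{1,\sqrt{K/\bar S_t}\Big\}\sum_{u\le t}\Big(P(m\in\mathcal M_u)-\frac34\Big).$$

*Proof.* Put $\Delta=\frac18\min\{1,\sqrt{K/\bar S_t}\}$. Under $P_0$ all means are $1/2$, and under $P_i$ the mean of arm $i$ is raised by $\Delta$. On the history through round $t$, including the whole population process,

$$\mathrm{KL}(P_0,P_i)\le4\Delta^2E_0N_i(t).$$

By Pinsker's and Jensen's inequalities, the total variation distance averaged over $i$ is at most $\Delta\sqrt{2\bar S_t/K}\le1/4$. Thus, for $u\le t$,

$$\frac1K\sum_iP_i(m\in\mathcal M_u,\ a^m_u=i)\le\frac1K+\frac14\le\frac34.$$

Under $P_i$, every pull of another arm costs $\Delta$. Sum over $u$ and choose the worst $i$. ∎

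**Lemma 7.** *Suppose $\bar S_u\le xu^2$ for all $u\le t$. For every algorithm and every initial agent $m$, some Bernoulli instance has $R_t^m\ge c\min\{t,\ell(x)\}$.*

*Proof.* Under $P_0$ all means are $1/4$, and under $P_i$ arm $i$ has mean $1/2$. Each pull of arm $i$ multiplies the likelihood ratio by at most 2. Let $H$ be any event determined by the population process, the algorithm's randomness and the rewards through round $s$. Then

$$P_i(H,\ N_i(s)\le n)\le2^nP_0(H).\tag{3}$$

This includes events concerning the actions in round $s+1$.

Put $h=\log^*(x/K)$ and $n_s=b_{h+3+2s}$. Then $n_s\ge\max\{16,s+3,x/K\}$ and $n_{s+1}=2^{2^{n_s}}\ge2^{2n_s}n_s^3$. For $s<t$, inequality (3) and Markov's inequality give

$$\frac1K\sum_iP_i\big(N_i(s)\le n_s,\ N_i(s+1)>n_{s+1}\big)\le\frac{2^{n_s}x(s+1)^2}{Kn_{s+1}}\le2^{-s-3}.$$

Since $N_i(0)=0$, summing shows that $K^{-1}\sum_iP_i(N_i(s)>n_s)\le1/4$. Applying (3) again,

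$$\frac1K\sum_iP_i(a^m_{s+1}=i)\le\frac14+\frac{2^{n_s}}K.$$

If $2s\le L-h-6$, then $2^{n_s}\le b_{L-2}<K/2$, so round $s+1$ costs at least $1/16$ on average over $i$. Round 1 always costs at least $1/8$ on average. Summing over these rounds proves the claim. ∎

### C.3 Proof of Regret Upper Bounds in Section 4

#### C.3.1 Proof of Theorem 1

**Step 1: the incumbent.** Let $\varepsilon_k=E\Delta_{J_k}$. Condition on $J_k$, and let $r$ attain the minimum defining $x_k$. By Lemma 1, arm 1 fails screening with probability at most $2e^{-6}/(1-e^{-1})<0.008$.

Suppose that $1\in A_0$ but $A_r\cap[g_r]=\emptyset$. Then $r\ge1$ and $g_r=5b_r^{10}<K$. Also $|A_r|=K_r$, because $|A_r|=\min\{|A_0|,K_r\}$ and some arm has been removed. By Lemma 2 this event has probability at most $e^{-5}$.

Let $G$ be the event that $W$ exists, that $\Delta_W\le x_k$, and that $W$ passes the update whenever $\mu_W\ge\mu_{J_k}$. Lemma 3 with $v=6$ and Lemma 1 give

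$$P(G^c\mid J_k)\le0.008+e^{-5}+2e^{-9}<1/16.$$

On $G$ we have $\Delta_{J_{k+1}}\le\Delta_W\le x_k$. Off $G$ we have $\Delta_{J_{k+1}}\le2\Delta_{J_k}$, unless $W$ is poor and passes.

Lemma 2 gives $P(W=i\mid J_k)\le1/i$. Hence $P(W\in I_j)\le q_j$, and so $E[\Delta_W;\Delta_W\le x_k]\le f_k$. Since the update uses fresh samples, Lemma 1 now yields

$$\varepsilon_{k+1}\le\frac{\varepsilon_k}8+f_k+w_k,\qquad w_k=\sum_i\frac{\Delta_i}{i}\,\pi_3(2^kK^{1/4}\Delta_i).\tag{4}$$

By (2), $\sum_k2^kw_k\le CK^{-1/4}\sum_{i\le K}1/i\le C$.

We also have $2^{k_0}\varepsilon_{k_0}\le C$. This is trivial without the burn-in, and with it follows by integrating the tail bound of Lemma 3. Multiply (4) by $2^{k+1}$, sum over finitely many $k$, and apply Lemma 4. Passing to the limit gives

$$\sum_{k\ge k_0}2^k\varepsilon_k\le\frac43\Big(2^{k_0}\varepsilon_{k_0}+2\sum_k2^k(f_k+w_k)\Big)\le C.$$

**Step 2: exploration.** Define the *load* of a batch as the expected total gap of its slots holding poor arms, divided by its number of slots. Let $y_k$ be the sum of the loads in epoch $k$. An active agent receives either the incumbent or a uniformly distributed slot of the current batch. Its expected gap is therefore at most

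$$\rho_k:=2\varepsilon_k+y_k.$$

It remains to bound $\sum_k2^ky_k$.

Consider screening stage $j$ and put $s=k-j$. For $j\ge1$, an arm takes part only if it passed stage $j-1$, whose tolerance is at most $z_s=\sqrt{s+7}$. So a poor arm takes part with probability at most $\pi_{z_s}(2^{j-1}\Delta_i)$. This bound also holds for $j=0$, where it equals 1. By (2), screening contributes at most

$$\sum_{s\ge0}\frac{(2/3)^s}{2K}\sum_i\sum_{j\ge0}2^j\Delta_i\,\pi_{z_s}(2^{j-1}\Delta_i)\le C\sum_{s\ge0}(2/3)^s\sqrt{s+7}\le C.$$

For the other batches, Lemma 2 and the last screening stage give

$$P(i\in A_r,\ i\text{ poor})\le\min\{K_r/i,\ \pi_3(2^k\Delta_i)\}\le(K_r/i)^{3/4}\,\pi_3(2^k\Delta_i)^{1/4}.$$

By (2) and $\sum_{i\le K}i^{-3/4}\le4K^{1/4}$, it follows that

$$\sum_k2^k\sum_i\Delta_i\,P(i\in A_r\text{ and }i\text{ is poor in epoch }k)\le CK_r^{3/4}K^{1/4}.$$

In tournament stage $r$, each participating arm fills a fraction $1/(K_rb_r^4)$ of the slots. This stage thus contributes at most $Cb_r^{-4}(K/K_r)^{1/4}\le Cb_r^{-3/2}$, which is summable in $r$.

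In the update, $W$ fills a fraction $\lceil\sqrt K\rceil/(2K)$ of the slots. Since $K_d=1$, the update contributes at most $CK^{-1/4}$. ∎

#### C.3.2 Proof of Theorem 2

Condition on the population and number rounds from the start of epoch $k_0$. Among the first $T$ rounds, the number in epoch $k$ is at most the index of the last of them. Theorem 1 therefore bounds any agent's regret in these rounds by

$$\sum_{t\le T}\rho_{k(t)}\le\Big(\sum_k2^k\rho_k\Big)\sup_{t\le T}t\,2^{-k(t)}\le C\sup_{t\le T}t\,2^{-k(t)}.\tag{5}$$

For a nondecreasing population, $\tilde M_t=M_{\lceil t/2\rceil}$, and shifting time past the burn-in only increases the population. Each burn-in round costs at most 1. By Lemma 5, every agent's conditional regret is at most

$$C\Big(\ell(M_1)+\sup_{t\le T}\min\big\{t,\sqrt{Kt/M_t}\big\}\Big).\tag{6}$$

(a) Represent the arrivals by a unit-rate Poisson process with points $\Gamma_1<\Gamma_2<\cdots$, observed at times $\lambda t$. Since $M_0\ge1$, we have $\sup_t\lambda t/M_t\le\sup_n\Gamma_n/n$. The averages $\Gamma_n/n$ form a reverse martingale, so Doob's inequality gives

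$$E\Big[\big(\sup_t\lambda t/M_t\big)^2\Big]\le4E\Gamma_1^2=8.\tag{7}$$

The supremum in (6) thus has mean at most $C\sqrt{K/\lambda}$.

Let $x=M_0+\lambda$. If $x\le K$, then $\ell(M_1)\le1+L=\ell(x)$. Otherwise Chebyshev's inequality gives $P(M_1<x/2)\le4/K$. Since $\ell(x/2)\le\ell(x)+1$, we get

$$E\ell(M_1)\le\ell(x)+1+4(1+L)/K\le C\ell(x).$$

Taking expectations in (6) proves (a).

(b) If $T\le F_T$, the claim is trivial. Otherwise let $s=\lfloor F_T\rfloor+1\le T$. Since $s>F_T$, definition (1) forces $\ell(M_s)\le F_T$. Pull arbitrary arms for $s-1\le F_T$ rounds, and then start the algorithm. Applied to the shifted population, (6) is at most $CF_T$. ∎

#### C.3.3 Proof of Theorem 3

The tolerance at screening stage $j-1$ is also at most $\sqrt{j+5}$. In one epoch, the expected number of screening pulls of a poor arm $i$ is therefore at most

$$1+\sum_{j\ge1}4^j\,\pi_{\sqrt{j+5}}(2^{j-1}\Delta_i)\le C\,\frac{\log(e/\Delta_i)}{\Delta_i^2}.$$

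Indeed, once $4^j\ge C\log(e/\Delta_i)/\Delta_i^2$, the probability factor is at most $\exp(-4^j\Delta_i^2/64)$. A completed epoch $k$ uses at least $4^k$ slots, so by Jensen's inequality the expected number of epochs begun by round $T$ is at most $2+\log_4\bar S_T$. This gives the logarithmic term.

Now fix the instance. Since $x_k\le12\cdot2^{-k}$, we have $f_k=0$ for all large $k$. The term $w_k$ and the tournament and update loads decay faster than any geometric sequence. By (4), the part of $\rho_k$ other than the screening loads is $O(8^{-k})$.

By Lemma 5 and (7), $Z=\sup_tt2^{-k(t)}$ has a finite fourth moment. Hölder's inequality gives

$$\sum_tE\big[M_t8^{-k(t)}\big]\le\sum_tt^{-3}\|M_t\|_4\|Z\|_4^3<\infty,$$

because $\|M_t\|_4=O(t)$. The burn-in adds $O(1)$. ∎

#### C.3.4 Proof of Theorem 4

Here there is no burn-in. Let $X_t=\sum_{u\le t}(M_u^A-M^D_u)$. Then $Q_t=\max_{0\le s\le t}(X_t-X_s)\ge X_t$. By time reversal, $Q_t$ has the same law as $\max_{0\le s\le t}X_s$.

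*Case $\lambda>0$.* For $0\le\theta\le1$ we have $\log Ee^{-\theta X_1}\le-\lambda\theta+\sigma^2\theta^2$. Choosing $\theta=\lambda/(4\sigma^2)$ gives

$$P(X_t<\lambda t/2)\le e^{-\lambda^2t/(16\sigma^2)}.$$

The number $B$ of rounds with $X_t<\lambda t/2$ thus satisfies $EB\le16\sigma^2/\lambda^2$.

For $t\ge4B$, fewer than $t/4+B\le t/2$ rounds $u\le t$ have $M_u<\lambda t/8$. Hence $\tilde M_t\ge\lambda t/8$ for these $t$, and

$$\sup_t\min\Big\{t,\sqrt{Kt/\tilde M_t}\Big\}\le4B+\sqrt{8K/\lambda}.$$

Apply (5) and Lemma 5(a), and take expectations.

*Case $\lambda=0$.* A nondegenerate centered random walk with finite variance satisfies $P(\max_{s\le u}X_s\le x)=O((1+x)/\sqrt u)$, uniformly in $x\ge0$ and $u\ge1$ (Kozlov, 1976). By Markov's inequality, for $x\ge1$,

$$P(\tilde M_t\le x)\le\frac2t\sum_{u\le t}P(Q_u\le x)=O(x/\sqrt t).$$

Since $\tilde M_t\ge1$, integration gives $E\tilde M_t^{-1/2}=O(t^{-1/4})$. Theorem 1 implies $\rho_k\le C2^{-k}$, so Lemma 5(a) yields

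$$E\rho_{k(t)}=O(L/t+\sqrt K\,t^{-3/4}).$$

The sum over $t\le T$ is $O(\sqrt K\,T^{1/4})$.

*Case $\lambda<0$.* Use (5), Lemma 5(a) and $\tilde M_t\ge1$. ∎

### C.4 Proof of Regret Lower Bounds in Section 5

#### C.4.1 Proof of Theorem 5

(a) We have $\bar S_t=M_0t+\lambda t(t+1)/2$. For each fixed $m$, $P(m\in\mathcal M_u)\to1$ as $u\to\infty$. As $t\to\infty$, the bound in Lemma 6 therefore tends to $\sqrt{2K/\lambda}/32$. This proves the claim for each agent. Since $\bar S_t\le(M_0+\lambda)t^2$, Lemma 7 also gives $V_\infty\ge c\,\ell(M_0+\lambda)$. Averaging the two bounds proves the first claim.

(b) Fix $t\le T$. For $u\le t$ we have $\bar S_u\le uM_t$. Applied to an initial agent, Lemma 6 gives $V_T\ge c\min\{t,\sqrt{Kt/M_t}\}$, and Lemma 7 gives $V_T\ge c\min\{t,\ell(M_t)\}$. Averaging these bounds and taking the supremum over $t$ yields $V_T\ge cF_T$.

Finally, $\ell\le1+L$, so $F_\infty$ is finite exactly when $t/M_t$ is bounded. Together with Theorem 2(b), this proves the last assertion. ∎

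#### C.4.2 Proof of Theorem 6

Recall that $Q_t$ has the law of $\max_{0\le s\le t}X_s$. For $\lambda\ge0$, Doob's inequality gives $EQ_t\le\lambda t+2\sigma\sqrt t$.

For $\lambda<0$, choose $\theta>0$ with $Ee^{\theta X_1}\le1$. The maximal inequality for the supermartingale $e^{\theta X_t}$ gives $P(Q_t\ge x)\le e^{-\theta x}$, so $\sup_tEQ_t<\infty$.

Thus $\bar S_T$ is $O(T^2)$, $O(T^{3/2})$ or $O(T)$ according as $\lambda$ is positive, zero or negative. For $T\ge K$, Lemma 6 applied to an initial agent gives the three rates.

If $\lambda>0$, then $\bar S_t\le(1+o(1))\lambda t^2/2$. Letting $t\to\infty$ in Lemma 6 gives $V_\infty\ge\sqrt{2K/\lambda}/32$. ∎
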